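# The Generalized Gradient Projection Filter Algorithm: Counterexamples and a Short Convergence Proof for a Revised Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized gradient projection filter algorithm of Wang, Hua, and Tang is reexamined, with three results. First, its global and superlinear convergence theorems are false as stated: for every choice of the parameters, they fail on a strongly convex problem with one variable and one linear constraint. Second, the full global conclusion has a short proof for a revised algorithm. Every accumulation point is a KKT point if the functions are continuously differentiable, the iterates are bounded, the scaling matrices are bounded and uniformly positive definite, and the gradients of the active or most violated constraints are linearly independent. Third, the revised algorithm with a positive step threshold converges superlinearly if, in addition, the functions are twice differentiable and a strong second-order condition and a Dennis–Moré condition hold.

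## 1. Introduction

Constrained models often have to be solved from an infeasible starting point and without a known penalty parameter. This paper concerns the problem

$$
\min f(x)\quad\text{s.t.}\quad c_j(x)\le 0,\quad j\in I=\{1,\dots,m\},\tag{1}
$$

where $f,c_j:\mathbb R^n\to\mathbb R$ are continuously differentiable.

Fletcher and Leyffer [2] introduced the filter as a substitute for penalty functions, and convergence theories followed in [3, 4]. Gonzaga et al. [5] and Karas et al. [6] proved that all accumulation points are stationary for filter methods that alternate restoration and optimality phases. Wang, Hua, and Tang [1] combined a filter with the explicit projection directions of [7]. Their main result, Theorem 9 of [1], asserts that the algorithm either stops at a KKT point or has only KKT accumulation points. Their Theorem 10 asserts superlinear convergence.

**Both assertions are false, so no proof of them as stated is possible.** The algorithm of [1] can stall at a feasible non-KKT point, converge to an infeasible point, or converge only linearly. We know of no earlier correction.

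We therefore revise the directions and acceptance tests and prove both conclusions for the revised algorithm, under the assumptions (A1)–(A3) and (A1)–(A6) below, respectively. The method keeps the arbitrary starting point, the filter, and a single evaluation of the gradient matrix per iteration. The global proof consists of two lemmas and one potential argument. It needs no convexity, second derivatives, switching condition, or separate restoration algorithm.

Several ingredients are borrowed. The working set and projection matrices come from [1, 7]. The line search is of the phase I–phase II type of Polak et al. [8], and the counting of filter entries is a variant of the argument in [3]. Accepting a step below a shrinking threshold is an idea of Grippo et al. [9]. The active-set estimate is in the manner of Facchinei and Lucidi [10], and the local estimate follows Dennis and Moré [11]. No result of these papers is needed in the proofs.

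Section 2 describes both algorithms. Sections 3 and 4 treat the global convergence and the rate of the revised one. Section 5 gives the counterexamples and can be read directly after Section 2.

## 2. Preliminaries and Two Filter Algorithms

Put $h(x)=\max\{0,c_1(x),\dots,c_m(x)\}$, $h_k=h(x_k)$, and $f_k=f(x_k)$. A point $x$ is a KKT point if some $\lambda\in\mathbb R^m$ satisfies

$$
\nabla f(x)+\sum_{j\in I}\lambda_j\nabla c_j(x)=0,\qquad \min\{\lambda_j,-c_j(x)\}=0\quad(j\in I).\tag{2}
$$

**Definition 1.** One pair dominates another if it is no larger in both coordinates. The filter at iteration $k$ consists of the nondominated pairs among $(h_i,f_i)$, $i\le k$. A point $y$ is *acceptable with margin* $\delta>0$ if every pair in the filter satisfies

$$
h(y)\le h_i-\delta\quad\text{or}\quad f(y)\le f_i-\delta .\tag{3}
$$

Each discarded pair is dominated by a retained one, so (3) then holds for all $i\le k$.

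Let $J(x,\tau)=\{j\in I:h(x)-c_j(x)\le\tau\}$. Both algorithms choose a working set by *inner loop A*: $\tau_k$ is the first of $\epsilon_0,\epsilon_0/2,\epsilon_0/4,\dots$ for which

$$
J_k=J(x_k,\tau_k),\qquad A_k=(\nabla c_j(x_k))_{j\in J_k}
$$

satisfy $\det(A_k^TA_k)\ge\tau_k$. An empty determinant equals $1$. Given a symmetric positive definite matrix $H_k$, set

$$
\begin{aligned}
B_k&=(A_k^TH_kA_k)^{-1}A_k^TH_k, & P_k&=H_k-H_kA_kB_k,\\
\pi_k&=-B_k\nabla f(x_k), & g_k&=\nabla f(x_k)+A_k\pi_k .
\end{aligned}\tag{4}
$$

The matrix $P_k$ is symmetric, and multiplication gives

$$
B_kA_k=\mathrm{Id},\quad P_kA_k=0,\quad P_k\nabla f(x_k)=H_kg_k,\quad \nabla f(x_k)^TP_k\nabla f(x_k)=g_k^TH_kg_k.\tag{5}
$$

For $E\subseteq J_k$, let $A_E,B_E,P_E$ be the same matrices formed from the columns in $E$, and let $c_E=(c_j(x_k))_{j\in E}$. The system

$$
H_k^{-1}d+\nabla f(x_k)+A_E\lambda=0,\qquad c_E+A_E^Td=0\tag{6}
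$$

has the solution

$$
d^E=-P_E\nabla f(x_k)-B_E^Tc_E,\qquad \lambda^E=-B_E\nabla f(x_k)+(A_E^TH_kA_E)^{-1}c_E.\tag{7}
$$

The algorithm of [1] has parameters $\epsilon_0,\epsilon_1>0$, $\gamma,\eta\in(0,1)$, $\sigma,t\in(0,1/2)$, and $\theta\in(1/2,1)$. It tests a trial point $y=x_k+\alpha d$ by

$$
h(y)\le(1-\alpha^2\eta)h_i\quad\text{or}\quad f(y)\le f_i-\gamma h_i\quad\text{for each stored pair},\tag{8}
$$

$$
f_k-f(y)\ge-\sigma\alpha\nabla f(x_k)^Td\ge0.\tag{9}
$$

Below, $\mathbf 1$ is the vector of ones.

**Algorithm O** (the original algorithm, iteration $k$).

- (O1) Run inner loop A and put $d_k^0=d^{J_k}$, $\lambda_k=\lambda^{J_k}$. Stop if $d_k^0=0$ and $\lambda_k\ge0$.
- (O2) Take $x_{k+1}=x_k+d_k^0$ if $\lambda_k\ge\epsilon_1\mathbf 1$ and this point passes (8) with $\alpha=1$. When $h_k=0$, require (9) as well.
- (O3) Otherwise put
$$d_k^1=-P_k\nabla f(x_k)+B_k^T\min\{\pi_k,0\},\qquad d_k^2=-P_k\nabla f(x_k)\mp\|d_k^1\|B_k^T\mathbf 1.$$
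Let $d_k=(1-\nu)d_k^1+\nu d_k^2$, with the largest $\nu\in(0,1]$ such that $\nabla f(x_k)^Td_k\le\theta\nabla f(x_k)^Td_k^1$. Move to $x_k+\alpha d_k$ for the first $\alpha\in\{1,t,t^2,\dots\}$ that passes (8) and (9).

Two signs in [1] appear to be misprinted. The definition of $d_k^2$ there has the plus sign, while formula (9) of [1] needs the minus sign. The working set is printed with $\epsilon\le c_j-h\le0$, which would make it empty, and we have read $-\epsilon$. Section 5 covers the literal readings too.

The revision replaces $\min\{\pi_k,0\}$ by a vector that also measures the slack of each constraint. Define

$$
u_{kj}=\min\{\pi_{kj},\,h_k-c_j(x_k)\}\quad(j\in J_k),\qquad
\rho_k=\frac{h_k+g_k^TH_kg_k+\pi_k^Tu_k}{1+\|\pi_k\|_1},\tag{10}
$$

$$
d_k=-P_k\nabla f(x_k)+B_k^T(u_k-\rho_k\mathbf 1).\tag{11}
$$

Either $u_{kj}=\pi_{kj}$ or $0\le u_{kj}\le\pi_{kj}$. Hence $\pi_k^Tu_k\ge\|u_k\|^2$ and $\rho_k\ge0$. By (5),

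$$
\nabla f(x_k)^Td_k=-g_k^TH_kg_k-\pi_k^Tu_k+\rho_k\pi_k^T\mathbf 1,\qquad A_k^Td_k=u_k-\rho_k\mathbf 1 .
$$

Together with (10), this gives

$$
\nabla f(x_k)^Td_k\le h_k-\rho_k,\qquad c_j(x_k)+\nabla c_j(x_k)^Td_k\le h_k-\rho_k\quad(j\in J_k).\tag{12}
$$

**Algorithm R** (the revised algorithm).

- (S0) Choose $x_0\in\mathbb R^n$, $H_0$, $\epsilon_0,\gamma>0$, $\sigma,t\in(0,1)$, and a threshold $\Delta_0\ge0$. Set $k=0$.
- (S1) Run inner loop A and compute (4) and (10). Stop if $\rho_k=0$.
- (S2) Put $E_k=\{j\in J_k:\pi_{kj}>h_k-c_j(x_k)\}$, $d_k^0=d^{E_k}$, and $r_k=\rho_k+\|d_k^0\|$.
- (S3) Try the *full step* $x_{k+1}=x_k+d_k^0$:
  - (S3.1) if $r_k\le\Delta_k$, take it and go to S5 (a *short step*);
  - (S3.2) otherwise, if $x_k+d_k^0$ is acceptable with margin $\gamma r_k$, take it and go to S5 (a *filter step*).
- (S4) Inner loop B (a *search step*): with $d_k$ from (11), put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first $\alpha\in\{1,t,t^2,\dots\}$ such that
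$$
f(x_k+\alpha d_k)\le f_k+\alpha(h_k-\sigma\rho_k),\qquad c_j(x_k+\alpha d_k)\le h_k-\sigma\alpha\rho_k\quad(j\in I).\tag{13}
$$
- (S5) Put $\Delta_{k+1}=\Delta_k/2$ after a short step and $\Delta_{k+1}=\Delta_k$ otherwise. Update the filter, choose $H_{k+1}$, increase $k$, and return to S1.

Step S2 solves a second linear system but needs no new gradients. The search step does not consult the filter, and it allows $f$ to increase when $x_k$ is infeasible.

## 3. Global Convergence of the Revised Algorithm

Sections 3 and 4 concern Algorithm R under the following assumptions, in which $\Omega\subset\mathbb R^n$ is compact.

- (A1) For each $x\in\Omega$, the gradients $\nabla c_j(x)$, $j\in J(x,0)$, are linearly independent.
- (A2) There are $0<a\le b$ with $a\|d\|^2\le d^TH_k^{-1}d\le b\|d\|^2$ for all $k$ and $d$.
- (A3) All iterates lie in $\Omega$.

These follow from (A1)–(A3) of [1]. Theorem 9 of [1] also assumes bounded Hessians and a uniformly positive definite $\nabla^2f$, which we do not need.

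**Lemma 2.** *Inner loop A is finite, and $\tau_k\ge\bar\tau$ for some $\bar\tau>0$. The quantities $\pi_k,\rho_k,d_k$ and $B_E,P_E$ $(E\subseteq J_k)$ are uniformly bounded. If $\rho_k=0$, then $x_k$ is a KKT point. If $x_k\to\bar x$ and $\rho_k\to0$ along a subsequence, then $\bar x$ is a KKT point.*

*Proof.* Fix $z\in\Omega$. By (A1) and continuity, there are a number $\tau=2^{-i}\epsilon_0$ and a neighborhood $V$ of $z$ such that, for $x\in V$:

- $J(x,\tau)\subseteq J(z,0)$;
- every subfamily of $\{\nabla c_j(x)\}_{j\in J(z,0)}$ has Gram determinant at least $\tau$.

So the loop stops with $\tau_k\ge\tau$ whenever $x_k\in V$. Finitely many such neighborhoods cover $\Omega$, which gives $\bar\tau$.

Since $A_k$ is bounded and $\det(A_k^TA_k)\ge\bar\tau$, the least singular value of $A_k$ is bounded away from zero. Deleting columns does not reduce it. The boundedness claims now follow from (A2).

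Put $C=1+\sup_k\|\pi_k\|_1$. By (10) and (A2),

$$
h_k+\|g_k\|^2/b+\|u_k\|^2\le C\rho_k.\tag{14}
$$

Extend $\pi_k$ and $u_k$ by zeros outside $J_k$, so that the formula for $u_{kj}$ in (10) holds for all $j\in I$. If $\rho_k=0$, then (14) gives (2) with $\lambda=\pi_k$. If $\rho_k\to0$ and $x_k\to\bar x$ along a subsequence, it gives (2) at $\bar x$, with $\lambda$ any accumulation point of the corresponding $\pi_k$. □

**Lemma 3.** *Inner loop B is finite. On any set of search steps where $\rho_k$ is bounded away from zero, so is $\alpha_k$.*

*Proof.* The $x_k$ and $d_k$ are bounded, and the gradients are uniformly continuous on bounded sets. So for $\alpha\in(0,1]$, the errors in linearizing $f$ and $c_j$ along $\alpha d_k$ are at most $\alpha\omega(\alpha)$, where $\omega$ does not depend on $k$ and $\omega(\alpha)\to0$ as $\alpha\to0$. From (12) and $c_j(x_k)\le h_k$,

$$
\begin{aligned}
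f(x_k+\alpha d_k)&\le f_k+\alpha(h_k-\rho_k)+\alpha\omega(\alpha),\\
c_j(x_k+\alpha d_k)&\le h_k-\alpha\rho_k+\alpha\omega(\alpha)\qquad(j\in J_k).
\end{aligned}
$$

For $j\notin J_k$ we have $c_j(x_k+\alpha d_k)\le h_k-\bar\tau+O(\alpha)$, uniformly in $k$. Since $\rho_k$ is bounded, these indices satisfy (13) for all $\alpha$ below a constant $\hat\alpha>0$. Thus (13) holds whenever $\alpha\le\hat\alpha$ and $\omega(\alpha)\le(1-\sigma)\rho_k$, which proves both claims. □

**Theorem 4.** *Under (A1)–(A3), Algorithm R either stops at a KKT point of (1) or generates an infinite sequence whose accumulation points are all KKT points of (1).*

*Proof.* By Lemmas 2 and 3, it remains to consider an infinite sequence.

*Step 1: $r_k\to0$ along the full steps.* For short steps this holds because each one halves the threshold. At a filter step, (3) places $(h_{k+1},f_{k+1})$ at distance at least $\gamma r_k$ from all earlier pairs. These pairs lie in a bounded subset of the plane, so for any $\delta>0$ only finitely many filter steps have $r_k\ge\delta$.

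Since $h_k\le C\rho_k$ and $h$ is Lipschitz on $\Omega$, it follows that $h_{k+1}\to0$ along the full steps. At a search step, (13) gives

$$
h_{k+1}\le\max\{0,\,h_k-\sigma\alpha_k\rho_k\}\le h_k.\tag{15}
$$

Hence $h_k\to0$ if there are infinitely many filter steps.

*Step 2: a potential that only filter steps can increase.* Let $M=C/\sigma$, and let $\Lambda$ be a Lipschitz constant of $f+Mh$ on $\Omega$. Consider the bounded sequence

$$
\Psi_k=f_k+Mh_k+2\Lambda\Delta_k ,
$$

which the algorithm never computes. A short step gives $\Psi_{k+1}\le\Psi_k+\Lambda r_k-\Lambda\Delta_k\le\Psi_k$. At a search step, (14) and (15) give

$$
h_k-h_{k+1}\ge\min\{h_k,\sigma\alpha_k\rho_k\}\ge\alpha_kh_k/M .
$$

This cancels the term $\alpha_kh_k$ in (13), and so

$$
\Psi_{k+1}\le\Psi_k-\sigma\alpha_k\rho_k.\tag{16}
$$

*Step 3: conclusion.* Suppose that $x_k$ tends to a non-KKT point along an infinite index set $K$. By Lemma 2, $\rho_k$ is bounded away from zero on $K$. By Step 1 and Lemma 3, there is $\delta>0$ such that every large $k\in K$ is a search step with $\sigma\alpha_k\rho_k\ge\delta$. We claim that

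$$
\Psi^*:=\limsup_{l\to\infty}\Psi_l\le\Psi_{k+1}\quad\text{for all large }k\in K.
$$

If there are finitely many filter steps, this follows from Step 2. Otherwise $h_k\to0$, and (15) gives $h_{k+1}=0$ for large $k\in K$. A later filter step $l$ cannot satisfy the first alternative of (3) against the pair $(0,f_{k+1})$. Therefore $f_{l+1}\le f_{k+1}$, and so

$$
\Psi_{l+1}\le\Psi_{k+1}+Mh_{l+1}.
$$

Since $h_{l+1}\to0$ and $\Psi$ does not increase between filter steps, the claim follows.

By (16), $\Psi^*\le\Psi_k-\delta$ for all large $k\in K$. Taking the upper limit gives $\Psi^*\le\Psi^*-\delta$, a contradiction. □

The proof allows $\Delta_0=0$, uses no property of $d_k^0$, and never uses the reason a full step was rejected. For Theorem 4 alone, one may therefore drop S3.1, keep the original direction $d^{J_k}$, and keep the tests of (O2) as extra conditions in S3.2.

## 4. The Rate of Convergence

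Suppose that the sequence is infinite, and let $L(x,\lambda)=f(x)+\sum_j\lambda_jc_j(x)$. Let $x^*$ be an accumulation point, with KKT multiplier $\lambda^*$. We add the following assumptions, which correspond to (A4)–(A6) of [1].

- (A4) The functions $f$ and $c_j$ are twice differentiable at each point of $\Omega$.
- (A5) The matrix $W=\nabla_{xx}^2L(x^*,\lambda^*)$ is positive definite on $\{d:\nabla c_j(x^*)^Td=0\text{ whenever }\lambda_j^*>0\}$.
- (A6) $\|(H_k^{-1}-W)d_k^0\|=o(\|d_k^0\|)$.

Strict complementarity is not assumed.

**Lemma 5.** *Assume (A1)–(A4). Let $x_k$ tend along a subsequence to a KKT point $\bar x$ with multiplier $\bar\lambda$, and put $s_k=x_k-\bar x$. For large $k$ in this subsequence,*

$$
\{j:\bar\lambda_j>0\}\subseteq E_k\subseteq J(\bar x,0),\qquad r_k+\|d_k\|=O(\|s_k\|).
$$

*Proof.* Since $\tau_k\ge\bar\tau$, the set $J_k$ eventually contains the active set $J(\bar x,0)$, and hence the support of $\bar\lambda$. Put $z_k=\nabla_xL(x_k,\bar\lambda)=O(\|s_k\|)$. By (5), $B_kz_k=\bar\lambda_{J_k}-\pi_k$ and $P_kz_k=H_kg_k$. Thus $g_k$ and $h_k$ are $O(\|s_k\|)$, and for $j\in J_k$,

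$$
\pi_{kj}=\bar\lambda_j+O(\|s_k\|),\qquad h_k-c_j(x_k)=-c_j(\bar x)+O(\|s_k\|).
$$

Together with (2), these expansions give the two inclusions and $u_k=O(\|s_k\|)$. So $\rho_k$ and $d_k$ are $O(\|s_k\|)$. Finally, the inclusions give $P_{E_k}\nabla f(x_k)=P_{E_k}z_k$ and $c_{E_k}=O(\|s_k\|)$. Hence $d_k^0=O(\|s_k\|)$ by (7). □

**Theorem 6.** *Assume (A1)–(A6) and $\Delta_0>0$, and let Algorithm R generate an infinite sequence. Then $x_k\to x^*$, $x_{k+1}=x_k+d_k^0$ for all large $k$, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof.* By Theorem 4, every subsequence has a further subsequence tending to a KKT point. Lemma 5 therefore gives $r_k\to0$ and $x_{k+1}-x_k\to0$ along the whole sequence.

Put $s_k=x_k-x^*$, and consider any subsequence with $s_k\to0$. Write $E=E_k$. By Lemma 5 and (A6), $H_k^{-1}d_k^0=Wd_k^0+o(\|s_k\|)$. Lemma 5 and Taylor expansion also give

$$
\nabla f(x_k)+A_E\lambda_E^*=Ws_k+o(\|s_k\|),\qquad c_E=A_E^Ts_k+o(\|s_k\|).
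$$

Substituting these in (6), we obtain

$$
\begin{pmatrix}W&A_E\\A_E^T&0\end{pmatrix}
\begin{pmatrix}s_k+d_k^0\\ \lambda^E-\lambda_E^*\end{pmatrix}=o(\|s_k\|).
$$

For each of the finitely many sets $E$ allowed by Lemma 5, the matrix evaluated at $x^*$ is nonsingular. Indeed, a null vector $(v,\mu)$ satisfies $A_E^Tv=0$ and $v^TWv=0$, so $v=0$ by (A5), and then $\mu=0$ by (A1). Hence, along every subsequence with $s_k\to0$,

$$
\|s_k+d_k^0\|=o(\|s_k\|).\tag{17}
$$

It follows that there is $\beta>0$ such that, for large $k$, the bound $\|s_k\|\le\beta$ implies $\|s_k+d_k^0\|\le\|s_k\|/2$ and hence $\|s_k\|\le2r_k$. For large $k$ we also have $2r_k\le\beta/2$ and $\|x_{k+1}-x_k\|\le\beta/2$. So $\|s_k\|\le\beta$ implies $\|s_{k+1}\|\le\beta$. As $x^*$ is an accumulation point, $\|s_k\|\le2r_k$ for all large $k$. Thus $x_k\to x^*$, and (17) holds along the whole sequence.

There are infinitely many short steps, since otherwise $\Delta_k$ would settle at a positive value while $r_k\to0$. At a short step with $k$ large, Lemma 5 and (17) give

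$$
r_{k+1}=O(\|s_{k+1}\|)=o(\|s_k\|)=o(r_k).
$$

Therefore $r_{k+1}\le r_k/2\le\Delta_{k+1}$, and the next step is also short. By induction all later steps are short, and (17) is the asserted rate. □

## 5. Counterexamples for the Original Algorithm

This section concerns Algorithm O, with arbitrary admissible parameters and either sign in (O3). Examples 7 and 8 each disprove Theorem 9 of [1], and Example 9 disproves Theorem 10 of [1].

Choose $\delta>0$ with $2\delta<\min\{\epsilon_0,\epsilon_1,1/2\}$. In Examples 7–9, $n=m=1$, $f(x)=x^2/4$, and the constraint $c$ is affine with slope $A=\pm1$. Each $H_k$ may be $1$ or $2$. This covers the choice $H_0=1$ of [1], since every secant update gives $2$ after a nonzero step. The iterates will remain in $[-\delta,\delta]$, so all hypotheses of Theorem 9 of [1] hold.

Every Gram determinant equals $1$, so $\tau_k\ge\min\{\epsilon_0,1/2\}>2\delta$. In these three examples this gives $J_k=\{1\}$, and

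$$
P_k=0,\quad B_k=A,\quad \pi_k=-Ax_k/2,\quad d_k^0=-Ac(x_k),\quad \lambda_k=\pi_k+c(x_k)/H_k .
$$

If $\pi_k<0$, then $d_k^1=-x_k/2$, and $d_k^2$ equals $d_k^1$ for the minus sign and $-d_k^1$ for the plus sign. Accordingly,

$$
d_k=-\kappa x_k,\qquad\text{with }\kappa=1/2\text{ or }\kappa=\theta/2.\tag{18}
$$

In this case (9) holds for every $\alpha\in(0,1]$, because the ratio of actual to linear reduction is $1-\alpha\kappa/2\ge3/4$.

**Example 7** (stalling at a feasible point). Let $c(x)=-x$ and $x_0=\delta$. Then $d_0^0=-\delta\ne0$ and $\lambda_0\le0$, so the algorithm neither stops nor takes a full step. Since $\pi_0=\delta/2>0$, we have $d_0^1=d_0^2=d_0=0$. The null step passes (8), because $h(x_0)=0$, and it passes (9) with equality.

The same computation repeats, so $x_k=\delta$ for all $k$. The only KKT point is $0$. This example also disproves Lemma 4 of [1], according to which $d_k^1=0$ forces $d_k^0=0$.

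**Example 8** (an infeasible limit with nonzero steps). Let $c(x)=x+\delta$ and $x_0=\delta$. Suppose that $0<x_k<x_{k-1}<\dots<x_0$. Then $d_k^0\ne0$, $\pi_k<0$, and $\lambda_k<2\delta<\epsilon_1$, so (O3) is used with the direction (18). Whenever $\alpha\eta h_k\le\kappa x_k$,

$$
h(x_k+\alpha d_k)=h_k-\alpha\kappa x_k\le(1-\alpha^2\eta)h_k\le(1-\alpha^2\eta)h_i\qquad(i\le k).
$$

Thus the line search ends, and $0<x_{k+1}<x_k$. The sequence is infinite and converges to a nonnegative number, whereas the feasible set is $(-\infty,-\delta]$.

If the working set is read literally as empty, the same problem started at $x_0=0$ stops immediately at an infeasible point.

**Example 9** (linear convergence). Let $c(x)=-x-\delta$, $x_0=-\delta/2$, and $H_k=2$. For $-\delta<x_k<0$, both $\pi_k$ and $\lambda_k$ are negative, so (O3) is used with the direction (18). The step with $\alpha=1$ is feasible and is accepted. Hence $x_{k+1}=(1-\kappa)x_k$ tends to the solution $0$ only linearly, and it never equals $x_k+d_k^0=-\delta$. Yet $H_k^{-1}=W=1/2$, so (A5) and (A6) of [1] hold.

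The last example shows that, under (A2) alone, repairing (O3) would not be enough.

**Example 10** (oscillating full steps). Let

$$
f(\xi,\zeta)=\tfrac12(\xi-1-3\epsilon_1)^2+\zeta^2,\qquad c(\xi,\zeta)=e^\xi-1,\qquad x_0=(1-\eta,\,1).
$$

Take $H_k=\mathrm{Id}$, which satisfies (A2), although it does not come from a secant update. For $0<\xi_k\le1-\eta$, formula (7) gives $\lambda_k\ge3\epsilon_1/e>\epsilon_1$, and the full step leads to

$$
\xi_{k+1}=\xi_k-1+e^{-\xi_k}\in(0,\xi_k^2/2],\qquad \zeta_{k+1}=-\zeta_k .
$$

Since $\xi_{k+1}\le(1-\eta)\xi_k$, convexity of $c$ gives $0<h_{k+1}\le(1-\eta)h_k$. So (O2) accepts every full step. The accumulation points are $(0,\pm1)$. Neither is a KKT point, because there $\partial f/\partial\zeta\ne0$ while $\partial c/\partial\zeta=0$.
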